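\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Km}{\mathit{Km}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\rel}{{\mathrm{rel}}}
\newcommand{\tape}{{\mathrm{tape}}}
\newcommand{\leqa}{\stackrel{+}{\leq}}
\newcommand{\equa}{\stackrel{+}{=}}
\newcommand{\leqm}{\stackrel{\times}{\leq}}
\newcommand{\geqm}{\stackrel{\times}{\geq}}
\newcommand{\eqm}{\stackrel{\times}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pre}{\sqsubseteq}
\newcommand{\ext}{\sqsupseteq}
\newcommand{\para}[1]{\par\medskip\noindent{\bf #1.}}
\newcommand{\step}[1]{\par\smallskip\noindent{\em #1.}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}

\begin{document}

\title{\sc Learning Partial Regularities\\ with Monotone Complexity}
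\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that some word never occurs in an otherwise arbitrary sequence.
Does a predictor that follows the shortest program for the data ever notice?
We answer this question, for every universal machine, for Hutter's predictor
$m=2^{-\Km}$ based on monotone complexity. The answer depends on which of the
two customary definitions of $\Km$ is used. For machines with a one-way input
tape it is no: $m$ can predict the forbidden word, with confidence close to
one, at each of infinitely many opportunities. For Levin's monotone relations
it is yes, and $m$ learns every computable partial regularity. But the number
of mistakes, although finite on each sequence, is unbounded even for one fixed
word. Solomonoff's predictor, in comparison, has a mistake bound. The positive
result rests on a new theorem about prefix complexity $K$ and Levin's $\Km$:
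their difference tends to infinity along every infinite sequence.
\end{abstract}

\section{Introduction}\label{secIntro}

\para{Prediction from the shortest program}
Solomonoff's prior $M=2^{-\KM}$ predicts by weighing all programs that
reproduce the data \cite{Sol78}. Occam's razor, taken literally, keeps only the
shortest one. This gives $m=2^{-\Km}$, the universal one-part MDL predictor
studied by Hutter \cite{Hut03,Hut06}. He showed that $m$ learns every
computable sequence, and that it can fail when the next bit is random. His
counterexamples use either the fact that $m$ takes only powers of two as
values, or a specially built universal machine.

There is a natural case between these two. Some bits follow an exact computable
rule, and nothing at all is assumed about the others. For instance, a certain
word may always be followed by 0, or the data may consist of arbitrary inputs
with computable labels. The probabilities to be learned are then 0 and 1, so
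integer program lengths are no obstacle. But no single program explains all the
data, and the shortest one changes forever.

For $M$ this case is understood. Lattimore, Hutter and Gavane \cite{LHG11}
proved that normalized $M$ learns every such rule. They used a theorem of
Lempp, Miller, Ng and Turetsky (unpublished, see \cite{LHG11,AK14}), which says
that $K-\KM$ tends to infinity along every sequence. Andreev and Kumok
\cite{AK14} showed that $2^{\KM-K}$ need not be summable along a sequence.
Bauwens and Kuznetsov \cite{BK26} study the rate of learning and show that the
sum of the prediction errors can diverge slowly. The positive results do not
carry over to $m$, since $\Km-\KM$ is unbounded by the theorems of G\'acs
\cite{Gac83} and Day \cite{Day11}. As far as we know, the question has not been
raised for $m$.

\para{Aim and conclusion}
We determine whether $m$ learns partial regularities. Two definitions of
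monotone machine are in use, and they are often treated as interchangeable. In
\cite{Hut03,Hut05} a machine reads its program from a one-way tape. In
\cite{Lev73,Gac83,LHG11} it is an enumerable relation between programs and
outputs. The two lead to opposite answers:

\begin{center}
\begin{tabular}{l|c|c}
predictor & learns every rule & mistake bound for every rule\\ \hline
$M$ & yes \cite{LHG11} & yes\\
$m$, monotone relations & yes & no\\
$m$, tape machines & no & no
\end{tabular}
\end{center}

\noindent
The last two rows are our contribution. They hold for every universal machine
of the respective kind. Their main ingredient is that the theorem of Lempp et
al.\ remains true when $\KM$ is replaced by Levin's larger complexity $\Km$,
while its uniform version becomes false. For tape machines the theorem itself
becomes false.

\para{Contents}
{\em Section \ref{secSetup}} defines rules and two criteria for learning them.
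{\em Section \ref{secKm}} recalls the two monotone complexities and expresses
prediction errors as differences of complexities.
{\em Section \ref{secM}} treats $M$ for comparison.
{\em Section \ref{secm}} states and discusses the main results, and
{\em Section \ref{secProof}} proves them.
{\em Section \ref{secOpen}} lists what remains open.

\section{Notation and Setup}\label{secSetup}

\para{Strings and intervals}
Strings are binary unless stated otherwise. The empty string is $\epsilon$, the
length of $x$ is $l(x)$, and $\omega$ denotes an infinite sequence. We use
$x_{1:t}=x_1\ldots x_t$, $x_{<t}=x_{1:t-1}$ and $\bar x_t=1-x_t$. We write
$x\pre y$ if $x$ is a prefix of $y$, and call two strings {\em comparable} if
one is a prefix of the other. An {\em interval} is a set
$[p]=\{\omega:p\pre\omega\}$. Uniform measure is denoted by $|\cdot|$, so $[p]$
has {\em length} $2^{-l(p)}$. Any two intervals are nested or disjoint.
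Logarithms are binary. The signs $\leqa$ and $\leqm$ denote inequality up to an
additive and a multiplicative constant.

\para{Prefix complexity and the universal prior}
$K$ is prefix complexity and $k=2^{-K}$, so $\sum_xk(x)\leq1$. A real function
is {\em enumerable} if it can be computably approximated from below. We use the
coding theorem \cite{LV97,SUV17} in the following form. If $P_\pi\geq0$ is
enumerable uniformly in a parameter $\pi$, and $\sum_zP_\pi(z)$ is bounded
independently of $\pi$, then
\begin{equation}\label{eqCoding}
 K(\pi,z)\;\leqa\;-\log P_\pi(z)+K(\pi).
\end{equation}
A {\em semimeasure} is a function $\nu\geq0$ with $\nu(\epsilon)\leq1$ and
$\nu(x0)+\nu(x1)\leq\nu(x)$. Solomonoff's $M=2^{-\KM}$ is an enumerable
semimeasure with $\nu\leqm M$ for every enumerable semimeasure $\nu$
\cite{ZL70}.

\para{Rules}
A {\em rule} is a partial computable function $f$ from strings to $\{0,1,?\}$,
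where ``?'' means that no claim is made. A finite or infinite sequence $x$
{\em obeys} $f$ if, at every position $t$ of $x$, the value $f(x_{<t})$ is
defined and equals $x_t$ or ``?''. Position $t$ is {\em selected} if
$f(x_{<t})=x_t$. This is the setting of \cite{LHG11}. Our counterexamples use
only two kinds of rules:
\begin{itemize}
\item The {\em even rule} says that every bit in an even position is 0.
\item The {\em word rule} $f_v$ says 0 if the history ends with the word $v$,
and ``?'' otherwise. A sequence obeys $f_v$ iff it does not contain the word
$v1$.
\end{itemize}

\para{Learning criteria}
Let $b$ be a positive function on strings. Its {\em error} at position $t$ of
$x$ is the normalized probability that it gives to the wrong bit,
\[
 e_t^b\;:=\;b_{norm}(\bar x_t|x_{<t})
 \;=\;\frac{b(x_{<t}\bar x_t)}{b(x_{<t}0)+b(x_{<t}1)} .
\]
The predictor $\Lambda_b$ guesses the bit $a$ that maximizes $b(x_{<t}a)$. It
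is right if $e^b_t<\frac12$ and wrong if $e^b_t>\frac12$.

\begin{definition}[Learning partial regularities]\label{defProp}
A function $b$ may have the following properties.
\begin{itemize}
\item[$(i)$] {\em Convergence:} For every rule $f$ and every $\omega$ that
obeys $f$, we have $e_t^b\to0$ along the selected positions (if there are
infinitely many).
\item[$(ii)$] {\em Mistake bound:} For every rule $f$ and $\eps>0$ there is a
number $B$ such that every sequence obeying $f$ has at most $B$ selected
positions with $e_t^b\geq\eps$.
\end{itemize}
\end{definition}

\noindent Clearly $(ii)$ implies $(i)$.

\section{Two Monotone Complexities}\label{secKm}

A {\em monotone relation} is a computably enumerable (c.e.) set $U$ of pairs of
strings such that, whenever $(p,x),(p',x')\in U$ and $p,p'$ are comparable,
$x,x'$ are comparable too. We write $U(p)=x*$ if some $(p',x')\in U$ has
$p'\pre p$ and $x\pre x'$.

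A {\em tape machine} is a deterministic Turing machine $U$ with work tapes, a
one-way input tape and a one-way output tape. Here $U(p)=x*$ means that, on an
input starting with $p$, the machine prints $x$ as the beginning of its output
before it reads any bit beyond $p$ \cite{Hut03,Hut05}. Every tape machine
defines a monotone relation. It has one further property, since one can watch
the input head during the computation:
\begin{equation}\label{eqTape}
 \mbox{given that $U(p)=x*$, one can decide for $p'\pre p$, $x'\pre x$
 whether $U(p')=x'*$.}
\end{equation}
A relation, in contrast, may announce much later that a prefix of $p$ would
have been enough. This is the distinction between blocking and non-blocking
input discussed in \cite{SUV17}.

In either class let $\Km_U(x):=\min\{l(p):U(p)=x*\}$. We call $U$
{\em universal} if $\Km_U\leqa\Km_T$ for every $T$ in its class. This includes
the machines that simulate all others by means of a prefix. We fix an arbitrary
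universal machine in each class, and denote the complexities by $\Km^\rel$ and
$\Km^\tape$ and the corresponding functions $m=2^{-\Km}$ by $m^\rel$ and
$m^\tape$. The standard inequalities are
\begin{equation}\label{eqOrder}
 \KM(x)\;\leqa\;\Km^\rel(x)\;\leqa\;\Km^\tape(x)\;\leqa\;K(x)
 \;\leqa\;\KM(x)+K(l(x)).
\end{equation}

The argument for the next lemma is taken from \cite{LHG11}, where it is applied
to $M$.

\begin{lemma}[Errors and complexity gaps]\label{lemGap}
Let $b\in\{M,m^\rel,m^\tape\}$. If $x$ obeys $f$ and $t$ is selected, then
$e_t^b\eqm k(x_{1:t})/b(x_{1:t})$. The constants depend only on $b$ and $f$.
\end{lemma}

\para{Proof}
The strings $x_{<t}\bar x_t$, where $x_{1:t}$ obeys $f$ and $t$ is selected,
form a c.e.\ set. This set is prefix-free, because its members do not obey $f$
while their proper prefixes do. Hence $M$ sums to at most 1 on it, and
(\ref{eqCoding}) gives $M\leqm k$ there. Since $k\leqm b\leqm M$ by
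(\ref{eqOrder}), we get
$b(x_{<t}\bar x_t)\eqm k(x_{<t}\bar x_t)\eqm k(x_{1:t})$. This quantity is
$\leqm b(x_{1:t})$, so the denominator of $e^b_t$ is $\eqm b(x_{1:t})$.
\qed

\section{Learning Properties of $M=2^{-\KM}$}\label{secM}

The following is a uniform version of the results of Lempp et al.\ and of
\cite{LHG11}; see also \cite{BK26}. We include it for comparison and claim no
novelty for it.

\begin{theorem}[Properties of $M$]\label{thM}
For $d\geq1$, every sequence has at most $O(d^32^d)$ prefixes $y$ with
$K(y)\leq\KM(y)+d$, with a constant independent of the sequence. Hence $M$ has
properties $(i)$ and $(ii)$.
\end{theorem}

\para{Proof}
Let $0=k_0\leq k_1\leq\ldots$ be computable, finitely supported approximations
to $k$. Put $Q(x)=\sum_{z\ext x}k(z)$ and define $Q_s$ from $k_s$ in the same
way. $Q$ is an enumerable semimeasure, so $Q\leqm M$. For $i\geq1$ and a string
$y$ let
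\[
 \nu_{i,y}(x)\;:=\;2^{-i}\sup\Big\{\sum_{z\ext x,\;z\ext y}k_s(z)
 \;:\;s\mbox{ satisfies }Q_s(y)<2^ik(y)\Big\}.
\]
These are uniformly enumerable semimeasures with $\nu_{i,y}(\epsilon)\leq k(y)$.
Therefore $\nu:=\sum_{i,y}(i+1)^{-2}\nu_{i,y}\leqm M$.

Say that $y$ has class $i$ if $2^{i-1}k(y)\leq Q(y)<2^ik(y)$. In that case
$\nu_{i,y}(x)=2^{-i}Q(x)$ for all $x\ext y$. The prefixes to be counted satisfy
$M(y)\leq2^dk(y)$, so their class is at most $d+O(1)$. Take $n$ of them of
class $i$, and let $x$ be the longest. Then
\[
 \frac{n\,k(x)}{2(i+1)^2}\;\leq\;\frac{n\,2^{-i}Q(x)}{(i+1)^2}
 \;\leq\;\nu(x)\;\leqm\;M(x)\;\leq\;2^dk(x).
\]
So $n=O(i^22^d)$, and we sum over $i$. Property $(ii)$ now follows from
Lemma \ref{lemGap}.
\qed

\section{Learning Properties of $m=2^{-\Km}$}\label{secm}

We give the qualitative picture first, then the precise statements, and then
comments on each of them.

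\begin{corollary}[Properties of $m$]\label{corm}
Whatever universal machines are chosen, $m^\rel$ converges on all partial
regularities but has no mistake bound, and $m^\tape$ does not converge. Both
failures occur for word rules, and both are failures of the MDL predictor
$\Lambda_m$ itself, however it breaks ties.
\end{corollary}

\begin{theorem}[Detailed properties of $m$]\label{thm}
The following holds for every universal monotone relation and every universal
tape machine. In each item, $e_t$ is the error of the corresponding version
of $m$.
\begin{description}
\item[$(i)^\rel$]
For every infinite sequence $\omega$,
\[
 K(\omega_{1:n})-\Km^\rel(\omega_{1:n})\;\to\;\infty .
\]
If $\omega$ obeys a rule, then $e_t\to0$ along the selected positions, and
$\Lambda_m$ is wrong at only finitely many of them.

\item[$\neg(ii)^\rel$]
{\rm(a)} There are $c$ and $\delta>0$ such that for every $N\geq2$ some string
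$x$ of length at most $N^{O(N)}$ obeys the even rule and has $N$ even positions
$t$ with $K(x_{1:t})\leq\Km^\rel(x_{1:t})+c$ and $e_t\geq\delta$.

{\rm(b)} For every $\eps>0$ there is a word $v$ with the following property.
For every $N$, some string obeys $f_v$, has exactly $N$ selected positions, and
has $e_t\geq1-\eps$ at all of them.

\item[$\neg(i)^\tape$]
{\rm(a)} There are $\delta>0$ and a sequence $\omega$ obeying the even rule
such that $K(\omega_{1:n})\equa\Km^\tape(\omega_{1:n})$ for all $n$, and
$e_t\geq\delta$ for all even $t$.

{\rm(b)} For every $\eps>0$ there are a word $v$ and a sequence $\omega$ that
obeys $f_v$, has infinitely many selected positions, and has $e_t\geq1-\eps$ at
all of them.
\end{description}
\end{theorem}

\para{Explanation and discussion}
$(i)^\rel$ By (\ref{eqOrder}), this strengthens the theorem of Lempp et al.
For $M$ one can add up small contributions from many programs, as in the proof
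of Theorem \ref{thM}. For $m$ the whole saving has to be realized by a single
program. The result shows that one-part MDL eventually gets every computable
labelling right, even if the inputs are uncomputable and chosen by an adversary.

$\neg(ii)^\rel$ The adversary can nevertheless postpone learning for as long as
it likes. In (b) the word $v$ does not depend on $N$. The predictor may have
seen $v$ any number of times, always followed by 0, and still be almost sure
that 1 comes next. Part (a) shows that the worst-case number of errors of size
$\delta$ among the first $n$ bits is $\Omega(\log n/\log\log n)$.

By Theorem \ref{thM}, one of the $N$ prefixes in (a) has
$\Km^\rel-\KM\geq\log N-O(\log\log N)$. So on strings of length at most $n$
this gap reaches $\log\log n-O(\log\log\log n)$. Thus (a) implies the
separations of G\'acs \cite{Gac83} and Day \cite{Day11} for binary strings. It
says more than they do: $\Km^\rel$ attains its upper bound $K$, with a fixed
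constant, arbitrarily often along one string.

$\neg(i)^\tape$ In (b) the word $v1$ never occurs, and MDL predicts it at every
opportunity. The two continuations differ in complexity by about
$\log\frac1\eps$ bits or more, so this is not an effect of rounding.

On the sequence in (a), $\Km^\tape-\Km^\rel\to\infty$ by $(i)^\rel$. Hence the
two definitions of monotone complexity do not agree up to a constant. (A
separation of two related notions, process and strict process complexity, is in
\cite{Day10}.) On the same sequence, Theorem \ref{thM} gives
$\Km^\tape-\KM\geq\log n-O(\log\log n)$ for most of the first $n$ prefixes. This
matches the upper bound in (\ref{eqOrder}) to leading order.

\section{Proof of Theorem \ref{thm}}\label{secProof}

\subsection*{Proof of $(i)^\rel$}

Enumerate the halting programs of the machine that defines $K$. Whenever a
program $p$ for $x$ appears that is shorter than all earlier programs for $x$,
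issue a {\em request} with string $x$ and weight $2^{-l(p)}$. The weights sum
to at most 1. Each string $x$ has finitely many requests, and the last one has
weight $k(x)$. A request is {\em on} $\omega$ if its string is a prefix of
$\omega$.

\begin{lemma}[Allocation in a small interval]\label{lemAlloc}
There is an algorithm which, given $d\geq1$, grants to some of the requests a
subinterval of $[0^{2d}]$, of length equal to the weight of the request, such
that
\begin{itemize}
\item[\rm(a)] intervals granted to requests with incomparable strings are
disjoint;
\item[\rm(b)] for every $\omega$, all but finitely many requests on $\omega$
are granted.
\end{itemize}
\end{lemma}

The lemma implies $(i)^\rel$. Run the algorithm for all $d$ in parallel, and
enumerate the pair $(0^d1p,x)$ whenever run $d$ grants $[0^{2d}p]$ to a request
with string $x$. By (a) this is a monotone relation. By (b) and universality,
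$\Km^\rel(\omega_{1:n})\leq K(\omega_{1:n})-d+O(1)$ for all large $n$, with a
constant independent of $d$. The statements on prediction follow from Lemma
\ref{lemGap}.

\para{Proof of Lemma \ref{lemAlloc}}
The idea is to let a request reserve an interval and lend it to requests for
extensions of its string. The interval is granted only when the borrowers have
almost covered it, so that granting costs almost no new space. Unused
reservations have to be cancelled from time to time, and the requests concerned
may reserve again later. We shall see that each such renewal can be charged to
a grant.

Put $q=8\cdot4^d$, $h=q^2$ and $\eta=1/(2h)$. Let $G$ denote the union of the
intervals granted so far.

\step{Hosts}
The algorithm builds a tree of {\em hosts}. A host $H$ has a string $x_H$, an
interval $I_H$, a rank, and a store of waiting requests, initially empty. The
root has string $\epsilon$, interval $[0^{2d}]$ and rank $h+1$. Every other
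host is a {\em seat} of some request $(x,w)$. It has string $x$, an interval of
length $w$ inside that of its parent, and rank one less than its parent. It is
{\em alive} from its creation until it is {\em granted} or {\em dissolved}. The
root is always alive. Dead hosts remain in the tree for the purpose of the
analysis.

To {\em clear} a host $H$ means to dissolve all its live proper descendants.
The requests that were seated or stored at these descendants are thereby
{\em released}.

\step{Rounds and offers}
A host $H$ of positive rank works in rounds, the first of which starts when $H$
is created. At the start of a round, $H$ is cleared and the released requests
are added to its store. Then we set $F_H:=I_H\setminus G$ and choose a power of
two $\delta_H$ such that $F_H$ is a union of intervals of length $\delta_H$.
Both stay fixed during the round. When a request of weight $w$ is
{\em offered} to $H$, the first applicable case below is carried out.
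\begin{enumerate}
\item If $w>\delta_H$, store the request at $H$.
\item If $w$ plus the total length handed out by $H$ in this round is at most
$|F_H|$, create a child of $H$ as a seat of the request. Hand out to it an
interval of length $w$ in $F_H$, disjoint from those handed out earlier in this
round.
\item Otherwise store the request at $H$ and start a new round of $H$.
\end{enumerate}
Case 2 is possible by the usual Kraft--Chaitin method. Start with the intervals
of length $\delta_H$, and always cut from the shortest free interval that is
long enough. The free intervals shorter than $\delta_H$ then have distinct
lengths. So if all free intervals are shorter than $w\leq\delta_H$, their total
length is less than $w$.

\step{Processing a new request}
A new request with string $x$ starts at the root. As long as the current host
has a live child whose string is a prefix of $x$, the request moves to the
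oldest such child. It is offered to the host at which this descent stops. We
say that it {\em visits} all hosts on the descent.

Call a live host $H$ other than the root {\em full} if it has rank 0 or
$|I_H\cap G|\geq(1-\eta)|I_H|$. After the offer, repeat the following step as
long as there is a full host $H$. Grant $I_H$ to the request of $H$, clear $H$,
and end its life. Then offer the released requests and those stored at $H$, one
by one, to the parent of $H$.

Between these steps, every ungranted request is seated or stored at exactly one
live host. Each request is granted at most once, so the loop ends. Afterwards
no host of rank 0 is alive, so the next descent again stops at a host of
positive rank. The rules also give the following fact.
\begin{quote}
$(*)$ After a request has been offered to $P$, it is offered again only when
$P$ or an ancestor of $P$ is granted. The new offer goes to the parent of the
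granted host.
\end{quote}
Indeed, until then the request is seated at a child of $P$, or stored at $P$ or
at an ancestor of $P$. In particular, no request is offered twice to the same
host. It also follows by induction that every request offered to $P$ has a
string extending $x_P$. So the string of a host extends the strings of its
ancestors.

\step{Disjointness}
We claim that the interval of a new host is disjoint from the current $G$ and
from the intervals of all live hosts other than its ancestors. Assume this for
all earlier hosts. Then two hosts alive at the same time have disjoint
intervals unless one is an ancestor of the other. Let $P$ be the parent of the
new host. Intervals granted before the current round of $P$ miss $F_P$.
Consider any earlier host that has been alive during this round, other than $P$
and its ancestors. Its interval either misses $I_P$ or lies in an interval
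already handed out by $P$ in this round. Finally, $P$ and its ancestors have
not been granted. This proves the claim.

Consequently, if the intervals of two granted hosts meet, then the one created
first is an ancestor of the other. This proves (a).

\step{The granted space is small}
Let $Z$ be the union of the intervals of all hosts of rank 0 that are ever
granted. These intervals are pairwise disjoint. Just before a host $H$ of rank
$r\geq1$ is granted, $I_H\cap G$ is a union of intervals of granted proper
descendants of $H$. Passing to the maximal ones and using induction on $r$, we
get $|I_H\cap Z|\geq(1-\eta)^r|I_H|\geq\frac12|I_H|$. Applying this to the
maximal granted intervals gives $|G|\leq2|Z|$ at all times.

For $\xi\in Z$, take the granted host of rank 0 whose interval contains $\xi$.
Let $H_1(\xi),\ldots,H_h(\xi)$ be its ancestors of ranks $1,\ldots,h$. Their
intervals all contain $\xi$. Let $g(\xi)$ be the number of them that are ever
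granted. Each request is granted at most once, so
\[
 q\cdot|\{\xi\in Z:g(\xi)\geq q\}|\;\leq\sum_{H\rm\ granted}|I_H|\;\leq\;1 .
\]
By $(*)$, each request has finitely many seats. Call a seat {\em late} if its
request has fewer than $q$ later seats. Again by $(*)$, the request of
$H_r(\xi)$ has at most $g(\xi)$ later seats. So if $g(\xi)<q$, all $h$ hosts
$H_r(\xi)$ are late. Each request has at most $q$ late seats, hence
\[
 h\cdot|\{\xi\in Z:g(\xi)<q\}|\;\leq\sum_{H\rm\ late}|I_H|\;\leq\;q .
\]
Together these give $|Z|\leq1/q+q/h=2/q$. Therefore, at all times,
\begin{equation}\label{eqG}
 |G|\;\leq\;4/q\;=\;\tfrac12\,\big|[0^{2d}]\big| .
\end{equation}

\step{Almost all requests on $\omega$ are granted}
Call a host {\em permanent} if it stays alive forever. A permanent host $H$ has
positive rank and always satisfies $|I_H\setminus G|>\eta|I_H|$. For the root
this follows from (\ref{eqG}). Any other host that violates it is full from
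then on, and dies before the next request arrives. A round of $H$ ends only
after requests of total weight more than $|F_H|>\eta|I_H|$ have been offered in
it. No request is offered twice to $H$, so $H$ has a last round.

Fix $\omega$. We show by induction on the rank that, for every permanent $H$,
all but finitely many of the requests on $\omega$ that visit $H$ are granted.
For the root this is (b).

Suppose first that $H$ has a permanent child whose string is a prefix of
$\omega$. (This cannot happen for rank 1.) Let $H'$ be the oldest such child.
From some time on, $H'$ is alive and all older children with a string
$\pre\omega$ are dead. All but finitely many requests on $\omega$ arrive after
that time and have a string extending $x_{H'}$. If they visit $H$, they visit
$H'$, and the induction hypothesis applies.

Suppose now that $H$ has no such child. A child created in the last round of
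$H$ is never dissolved. So if its string is a prefix of $\omega$, it is
eventually granted. Consider a request on $\omega$ that visits $H$ in the last
round and has weight at most $\delta_H$. This excludes only finitely many of
the requests in question. If it moves on to a child of $H$, that child is
eventually granted. At that moment the request either has been granted already
or is offered to $H$. If it does not move on, it is offered to $H$ at once. The
offer falls under case 2, since there is no further round. So the request gets
a seat that is a child of $H$ with a string $\pre\omega$, and this seat is
granted.
\qed

\subsection*{Proof of $\neg(ii)^\rel$}

Here $U$ is the universal monotone relation and $m=m^\rel$. The roles are now
reversed: we issue the requests, and $U$ has to serve them. A {\em node} is a
finite sequence of nonnegative integers, and its children are its extensions by
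one entry. An {\em embedding} is a computable map $\varphi$ from nodes to
strings that preserves both $\pre$ and incomparability. Given a power of two
$J$, a {\em group} consists of the $J$ children of a node whose last entries
are $Jr,\ldots,Jr+J-1$ for some $r\geq0$.

\begin{lemma}[Long chains of unserved requests]\label{lemChain}
There is an algorithm which, given $J$ and an embedding $\varphi$, enumerates a
set of {\em requested} nodes $\sigma$ with weights $w(\sigma)$ such that
\begin{itemize}
\item[\rm(a)] nodes are requested in whole groups, with equal weights within a
group;
\item[\rm(b)] the total weight is at most $43$;
\item[\rm(c)] for every $N\geq2$ there is a node of length $N$ all of whose
nonempty prefixes $\sigma$ are requested and satisfy
$m(\varphi(\sigma))<w(\sigma)$. If $J=1$, its entries have at most $N^{O(N)}$
binary digits.
\end{itemize}
\end{lemma}

\para{Proof}
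We borrow two devices from the proofs of G\'acs and Day
\cite{Gac83,Day11,SUV17}. We watch for intervals that $U$ keeps in reserve, and
we play on many nodes in parallel with weights that grow from round to round,
so that gaps left earlier are useless later. Those proofs count the gaps as
lost space. This is not enough here, since one bound (b) must serve for all
$N$, and $U$ could reuse the gaps against another $N$. We therefore compare the
weight with the space that $U$ has really committed. This is the purpose of the
parking rule below.

\step{Parameters}
Fix $N$. Let $A=4N$, let $\beta$ be the largest power of two with
$\beta\leq\frac1{4(A+2)}$, and let $R=4A/\beta=O(N^2)$. Take the complete
ordered $R$-ary tree with $N$ levels, and call its vertices {\em slots}. Number
them $1,2,\ldots$ in reverse postorder, so that the root has number 1. Give
slot $i$ the weight $w_i=2^{-N}(\beta/J)^i$. Thus weights increase in
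postorder, and the weight of a child slot is at most $\beta/J$ times that of
its parent.

\step{States of a node}
The following notions refer to the finite part of $U$ enumerated so far. A node
$\sigma$ {\em owns} an interval $I$ if $I\subseteq[p]$ for some $(p,x)\in U$
with $x\ext\varphi(\sigma)$. An interval is {\em clean} for $\sigma$ if it
meets no $[p]$ with $(p,x)\in U$ and $x$ incomparable with $\varphi(\sigma)$.
Ownership is permanent and passes to ancestors. An interval that $\sigma$ ever
owns is clean for $\sigma$ at all times, because $U$ is a monotone relation. An
interval that meets one owned by $\sigma$ is not clean for any node
incomparable with $\sigma$.

The algorithm will give some nodes $\sigma$ a {\em mark}, which is an interval
of length $w(\sigma)$ and is either {\em solid} or {\em hollow}. Let $E_\sigma$
be the union of the marks of the proper descendants of $\sigma$, and let
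$C_\sigma\subseteq E_\sigma$ be the union of the solid ones. A requested node
$\sigma$ of weight $w$ is
\begin{itemize}
\item {\em served} if it owns an interval of length $w$;
\item {\em dropped} if one of its requested proper ancestors is served;
\item {\em parked} if some interval $I$ of length $w$ is clean for $\sigma$ and
satisfies $|I\cap C_\sigma|\geq\frac14w$ and $|I\cap E_\sigma|\leq\frac34w$;
\item {\em saturated} if its requested proper descendants have total weight at
least $Aw$;
\item {\em open} if it is none of these.
\end{itemize}
All these conditions are decidable. A parked node may later become open again.

\step{The procedure}
For a slot $i$ and a finite nonempty set $X$ of nodes of equal length, the call
$\mathrm{Play}(i,X)$ requests all nodes in $X$ with weight $w_i$ and then
repeats the following steps.
\begin{enumerate}
\item Perform one more step of the enumeration of $U$, and determine the states
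of the nodes in $X$.
\item If at most a quarter of the nodes in $X$ are open, set marks and return.
Each served node gets, as a solid mark, an interval of length $w_i$ that it
owns. Each parked node that is not served gets, as a hollow mark, an interval
witnessing that it is parked.
\item Otherwise, if $i$ is not a leaf slot, let $i'$ be its first unused child
slot. Give each open node in $X$ its first $\beta w_i/w_{i'}$ unused children.
Call $\mathrm{Play}(i',X')$, where $X'$ is the set of all these children.
\end{enumerate}
The number $\beta w_i/w_{i'}$ is a multiple of $J$, so children are requested
in whole groups. The descendants of an open node $\sigma$ requested during one
execution of step 3 form a {\em batch} of $\sigma$.

A batch of $\sigma$ has weight at least $\beta w(\sigma)$, so $\sigma$ gets at
most $A/\beta$ batches. Each subcall gives a batch to more than a quarter of
$X$. Hence there are fewer than $R$ subcalls, and the child slots suffice.

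Moreover, at all times a batch of $\sigma$ has weight at most
$\frac14w(\sigma)$, and $\sigma$ with all its descendants has weight at most
$(A+2)w(\sigma)$. This follows by induction from the leaves. The second bound
for the children of $\sigma$ gives the first bound for $\sigma$, since
$(A+2)\beta\leq\frac14$. The first bound gives the second, since a saturated
node gets no further batch.

A {\em run} is a call $\mathrm{Play}(1,X)$ in which $X$ is one group of nodes
of length 1. The total weight requested in a run, finished or not, lies between
$\beta2^{-N}$ and $2^{-N}$.

\step{A finished run is paid for}
Consider a finished run. Let $W$ be its total weight, $E$ the union of its
marks, and $C$ the union of its solid marks. We show that
\begin{equation}\label{eqPaid}
 W\;\leq\;42\,|C| .
\end{equation}

First, marks of incomparable nodes $\sigma,\tau$ are disjoint. Say $\sigma$ is
marked no later than $\tau$. Calls return in postorder, so
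$w(\sigma)\leq w(\tau)$. When it is set, the mark of $\sigma$ meets an interval
owned by $\sigma$. If the two marks met, the mark of $\tau$ would contain that
of $\sigma$, and so it would not be clean for $\tau$ when it is set. But every
mark is clean for its node at that time.

Second, a solid mark $I$ of a node $\sigma$ satisfies
\begin{equation}\label{eqGain}
 |I\setminus C_\sigma|\;\geq\;\tfrac14w(\sigma).
\end{equation}
To see this, let $\sigma$ have $n$ batches. Let $c_j$ and $d_j$ be the
fractions of $I$ covered by $C_\sigma$ and $E_\sigma$ after $j$ batches. Then
$c_0=0$ and $c_{j+1}\leq c_j+\frac14$. Marks from different batches belong to
incomparable nodes and are disjoint, so $d_j-c_j$ is nondecreasing. We may
assume $c_n\geq\frac12$. Take the least $j$ with $c_j\geq\frac14$. Then
$c_j<\frac12$, so $j<n$. At the start of batch $j+1$ the node $\sigma$ was not
parked, although $I$ was clean for it. Hence $d_j>\frac34$, and
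$1-c_n\geq d_n-c_n\geq d_j-c_j>\frac14$. This proves (\ref{eqGain}).

Now classify each node by its state at the time when its call returns.
\begin{itemize}
\item The sets $I\setminus C_\sigma$, for solid marks $I$ of nodes $\sigma$,
are disjoint subsets of $C$. By (\ref{eqGain}), the nodes with solid marks have
total weight at most $4|C|$.
\item The sets $I\setminus E_\sigma$, for hollow marks $I$ of nodes $\sigma$,
are disjoint subsets of $E$, each of measure at least $\frac14w(\sigma)$. At
least a quarter of every mark lies in $C$, and summing over the maximal marks
gives $|E|\leq4|C|$. So the nodes with hollow marks have total weight at most
$16|C|$.
\item A dropped node lies in the last batch of a served ancestor, and that
ancestor gets a solid mark. So the dropped nodes have total weight at most
$\frac14\cdot4|C|$.
\item Each node has fewer than $N$ requested proper ancestors. So the saturated
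nodes have total weight at most $NW/A=W/4$.
\item The open nodes have total weight at most $W/4$, by step 2.
\end{itemize}
Thus $W\leq21|C|+W/2$, which is (\ref{eqPaid}).

\step{The algorithm}
For all $N\geq2$ in parallel, perform one run after another. The $j$-th run for
$N$ starts from the group of nodes of length 1 with index
$r=\langle N,j\rangle$, where $\langle\cdot,\cdot\rangle$ is Cantor's pairing
function. Solid marks from different runs are owned by incomparable nodes, so
they are disjoint. By (\ref{eqPaid}), all finished runs together have weight at
most 42. There is at most one unfinished run for each $N$, and it has weight at
most $2^{-N}$. This proves (a) and (b).

For a given $N$, at most $42\cdot2^N/\beta$ runs finish, so some run does not.
A run makes finitely many calls. Hence one of its calls at a leaf slot loops
forever, and at every iteration one of the finitely many nodes of that call is
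open. Being served and being dropped are permanent states. So one of these
nodes is never served and never dropped. It has length $N$, and none of its
nonempty prefixes $\sigma$ is ever served, which means
$m(\varphi(\sigma))<w(\sigma)$.

If $J=1$, the first entry of this node has $O(N)$ digits. A run has weight at
most 1, so every other entry is at most $1/w_{\min}$, where $w_{\min}$ is the
least slot weight. Finally,
$\log(1/w_{\min})\leq N+R^N\log(1/\beta)=N^{O(N)}$.
\qed

\para{Part (a)}
Take a computable prefix-free code for the integers $r\geq0$ with lengths
$O(\log(r+2))$, and insert a 0 after each bit. Call the resulting codeword
$\hat r$. Apply Lemma \ref{lemChain} with $J=1$ and
$\varphi(a_1\ldots a_n)=\hat a_1\ldots\hat a_n$. The image $x$ of the node in
(c) obeys the even rule and has length at most $N^{O(N)}$. By (\ref{eqCoding}),
each of the $N$ nonempty prefixes $\sigma$ of this node satisfies
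$k(\varphi(\sigma))\geqm w(\sigma)>m(\varphi(\sigma))$, with a constant
independent of $N$. The strings $\varphi(\sigma)$ are prefixes of $x$ of even
length, and Lemma \ref{lemGap} gives $\delta$.

\para{Part (b)}
Let $J=2^\lambda$ with $\lambda\geq1$. The {\em residue} of an entry is its
remainder modulo $J$. For $0\leq i<J$ and $u\geq0$ define the {\em marker}
$v(i,u)=0\,1^{Ju+i+2}\,0$. For a node $\sigma$ let $v_i^\sigma=v(i,u)$, where
$u$ is the number of entries of $\sigma$ with residue greater than $i$. Put
$\varphi(\epsilon)=\epsilon$, and for $a=Jr+j$ with $0\leq j<J$ define
\begin{align*}
 \varphi(\sigma a)&\;=\;\varphi(\sigma)\;\hat r\;\,v_0^\sigma1\;\,v_1^\sigma1\,
   \cdots\,v_{j-1}^\sigma1\;\,v_j^\sigma0,\\
 \psi(\sigma,r)&\;=\;\varphi(\sigma)\;\hat r\;\,v_0^\sigma1\;\,v_1^\sigma1\,
   \cdots\,v_{J-1}^\sigma1 .
\end{align*}
The blocks appended for the different children of $\sigma$ are pairwise
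incomparable. So $\varphi$ is an embedding, and it is computable uniformly in
$\lambda$. Two consecutive ones occur only inside the displayed markers, and
the number of ones in $v(i,u)$ determines $(i,u)$. Hence a marker occurs in
$\varphi(\sigma)$ only where it is displayed.

Apply Lemma \ref{lemChain}. Whenever the group with index $r$ below $\sigma$ is
requested with weight $w$ per node, give its whole weight $Jw$ to the string
$\psi(\sigma,r)$. By (\ref{eqCoding}) and (\ref{eqOrder}),
$m(\psi(\sigma,r))\geqm Jw/\lambda^2$ with a constant independent of $\lambda$.
Let $\sigma a$ be a nonempty prefix of a node from (c), and write
$\varphi(\sigma a)=z0$. Then $z1\pre\psi(\sigma,r)$, so
\[
 m(z1)\;\geqm\;2^\lambda\lambda^{-2}\,w(\sigma a)\;>\;2^\lambda\lambda^{-2}\,m(z0).
\]
Fix $\lambda$ so large that this implies $m_{norm}(1|z)\geq1-\eps$. Then, in
the image of a node from (c), the last bit of every block has error at least
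$1-\eps$.

It remains to find one word $v$ for all $N$. For each $N$ fix a node $a^N$ as
in (c). Let $j$ be the largest residue whose number of occurrences in $a^N$ is
unbounded in $N$. The number of entries of $a^N$ with residue greater than $j$
is bounded. So for some fixed $u$ the following entries are unbounded in
number: those that have residue $j$ and are preceded by exactly $u$ entries of
greater residue. Call them {\em special}, and let $v=v(j,u)$.

The word $v$ occurs in the block of an entry iff this entry has residue at
least $j$ and is preceded by exactly $u$ entries of residue greater than $j$.
These are the special entries and at most one further entry, which comes after
all of them. The block of a special entry contains $v$ once and ends with $v0$.
Given $N'\geq1$, choose $a^N$ with at least $N'$ special entries, and cut
$\varphi(a^N)$ after the block of the $N'$-th one. This string obeys $f_v$ and
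has exactly $N'$ selected positions, each of which is the last position of a
block.

\subsection*{Proof of $\neg(i)^\tape$}

Here $U$ is the universal tape machine and $\Km=\Km^\tape$. Property
(\ref{eqTape}) lets us recognize the first point at which a program reaches a
given compression ratio. At that point the program is self-delimiting. We
combine this with a standard leftmost path argument.

\begin{lemma}[A path on which $K$ and $\Km$ agree]\label{lemPath}
Let $\lambda\geq1$ be an integer and $\Sigma=\{0,\ldots,2^{\lambda+1}-1\}$. Let
$\varphi$ map the letters of $\Sigma$ to pairwise incomparable strings, and
extend it by concatenation. Then there is $a\in\Sigma^\infty$ with
\[
 \Km(\varphi(a_{1:n}))>\lambda n\quad(n\geq1),\qquad
 K(\lambda,\varphi,a_{1:n})\leqa\lambda n+K(\lambda,\varphi)\quad(n\geq0).
\]
The constant does not depend on $\lambda$, $\varphi$ or $n$.
\end{lemma}

\para{Proof}
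Give each $\sigma\in\Sigma^n$ the weight $2^{-\lambda n}$. For $n\geq1$, a
{\em witness} for $\sigma$ is a string $p$ of length $\lambda n$ such that
$U(p)=\varphi(\sigma)*$, while $U(p_{1:\lambda i})=\varphi(\sigma_{1:i})*$
fails for all $1\leq i<n$. By (\ref{eqTape}), the set $D$ of words that have a
witness is c.e. Suppose that $p\pre p'$ are witnesses for $\sigma$ and
$\sigma'$. Then $\varphi(\sigma)$ and $\varphi(\sigma')$ are comparable, so
$\sigma\pre\sigma'$, and the definition of a witness forces $\sigma=\sigma'$.
By Kraft's inequality, $D$ has weight at most 1.

Enumerate a set $D'\supseteq D$ by also adding a word as soon as all its
children have been enumerated. The children of a word together have twice its
weight. So at each stage the weight $W$ of $D'$ satisfies $W\leq1+W/2$, that
is, $W\leq2$. The empty word is not in $D'$, since with its children it has
weight 3. Every word outside $D'$ has a child outside $D'$. We can therefore
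define $a_n$ as the least letter with $a_{<n}a_n\notin D'$.

If $\Km(\varphi(a_{1:n}))\leq\lambda n$ for some $n\geq1$, take the least such
$n$ and pad the program to length $\lambda n$. This gives a witness for
$a_{1:n}$, contrary to $a_{1:n}\notin D$.

For the upper bound, (\ref{eqCoding}) gives
$K(\lambda,\varphi,\sigma)\leqa\lambda\,l(\sigma)+K(\lambda,\varphi)$ for all
$\sigma\in D'\cup\{\epsilon\}$. Let $i\leq n$ be the last position with
$a_i\neq0$, and let $\sigma=a_{<i}(a_i-1)$, which is in $D'$. If there is no
such position, let $i=0$ and $\sigma=\epsilon$. Then $a_{1:n}$ is determined by
$\sigma$ and $n-i$, and $n-i$ can be written in unary with at most
$\lambda(n-i)+1$ bits.
\qed

\para{Part (a)}
Take $\lambda=1$ and the codewords $0000$, $0010$, $1000$, $1010$. Then
$\omega=\varphi(a)$ obeys the even rule. For $4r\leq n<4r+4$ the lemma gives
$r\leq\Km(\omega_{1:n})\leqa K(\omega_{1:n})\leqa r$. Lemma \ref{lemGap} gives
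$\delta$.

\para{Part (b)}
Take $\varphi(i)=1^i0$ and $\omega=\varphi(a)$, so that
$K(\lambda,\varphi)\leqa2\log\lambda$. Let $t$ be the position of the $n$-th
zero of $\omega$. Then $\omega_{<t}0=\varphi(a_{1:n})$, and $\omega_{<t}1$ is a
prefix of $\varphi(a_{<n})1^{2^{\lambda+1}}$. By the lemma,
\[
 \Km(\omega_{<t}0)>\lambda n,\qquad
 \Km(\omega_{<t}1)\leqa\lambda(n-1)+2\log\lambda .
\]
So for large $\lambda$ we have $e_t\geq1-\eps$ at every zero of $\omega$.

Let $j=\limsup_na_n$. The word $1^j$ occurs infinitely often in $\omega$, and
there is $t_0\geq1$ such that no occurrence of $1^{j+1}$ ends after position
$t_0$. Some word $v$ of length $t_0+j$ that ends with $1^j$ occurs infinitely
often. An occurrence of $v1$ would contain an occurrence of $1^{j+1}$ ending
after $t_0$. Hence $\omega$ obeys $f_v$. It has infinitely many selected
positions, and each of them carries a zero. This completes the proof of
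Theorem \ref{thm}.
\qed

\section{Outlook and Open Problems}\label{secOpen}

\para{Number of errors up to a given length}
For the even rule and a fixed small $\delta$, consider the worst-case number of
selected positions $t\leq n$ with $e_t\geq\delta$. It is bounded for $M$ and
linear for $m^\tape$. For $m^\rel$ we proved the lower bound
$\Omega(\log n/\log\log n)$. We did not obtain a nontrivial upper bound,
because Lemma \ref{lemAlloc} does not control how small the thresholds
$\delta_H$ become.

\para{Ordinal mistake bounds}
By $(i)^\rel$, for each rule and $\eps>0$, the obeying strings that end in a
selected position with $e_t\geq\eps$ contain no infinite chain. So they have an
ordinal rank, which can be infinite by $\neg(ii)^\rel$. Which ordinals occur?

\para{Less hostile data}
Along a sequence that is Martin-L\"of random for a computable measure, $m$ and
$M$ agree up to a constant factor \cite{Lev73,Hut03}. By Lemma \ref{lemGap} and
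Theorem \ref{thM}, both versions of $m$ learn every rule obeyed by such a
sequence. It would be useful to know whether $m^\tape$ learns computable labels
almost surely when the inputs are drawn independently from an arbitrary,
possibly uncomputable, distribution on strings.

\end{document}
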